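# Offline to Online Conversion of Symmetric Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An offline estimator specifies a separate distribution for each sample size $n$. Hutter (2014) asked when such a family can be replaced by one fast sequential predictor with small worst-case regret, and named the triple uniform estimator behind the Good–Turing rule as a concrete open case. We solve this case: a randomized polynomial-time predictor has regret at most $2\ln(n+2)$, for all $n$ and all alphabets. The method applies whenever the counts of counts are dominated by independent log-concave variables. We then determine the cost of conversion for all symmetric estimators, those that ignore the order and the names of the symbols. One predictor serves all of them with regret $\ln\mathrm{Part}(n)+O(\log n)\sim\pi\sqrt{2n/3}$, where $\mathrm{Part}(n)$ counts the partitions of $n$. If one-way functions exist, this is optimal up to an additive $n^\varepsilon$, even for a predictor designed for a single polynomial-time estimator. Regret $O(\sqrt n)$ is attained deterministically.

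**Contents.** 1 Introduction · 2 Problem Formulation · 3 Conversion Method · 4 Examples · 5 Computational Complexity of Symmetric Conversion · 6 Proofs · 7 Open Problems · References · A Proof of Lemma 6 · B List of Notation

## 1 Introduction

Many estimators are defined for a fixed sample size, by counting or by maximizing a likelihood. The resulting distributions $q_1,q_2,\dots$ need not be marginals of each other, so they cannot be used directly for forecasting or arithmetic coding. With unlimited computation this hardly matters, since a mixture over all horizons loses at most $2\ln(n+2)$ nats [San06, Hut14]. Evaluating that mixture, however, means summing over all continuations of the data.

Hutter [Hut14, §7] asked two questions about polynomial time. The first concerns the *triple uniform* estimator, which is uniform on the counts of counts. He showed that ratios of its successive probabilities give essentially Turing's formula [Goo53], and that normalizing these ratios incurs linear regret. Does some fast predictor achieve regret $2\ln(n+2)$? The second question, his Open Problem 7, is whether every fast offline estimator has a fast online version with regret $\sqrt n$, or at least $o(n)$.

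We answer the first question, and we answer the second for symmetric estimators. This class contains the uniform, Laplace, Good–Turing and Ristad examples of [Hut14]. The two answers are linked: the converted triple uniform estimator is an essentially optimal conversion for the whole class.

**Applications.** (i) The predictors give arithmetic codes whose guarantees do not depend on the alphabet size. (ii) They compete with a forecaster who is told the final counts of counts in advance. Equivalently, they compete with drawing every ball from an urn of known unlabeled composition. (iii) The underlying algorithm approximates Bayesian evidence for a population with hidden types, for any product log-concave prior on the type frequencies.

**Earlier work.** Orlitsky, Santhanam and Zhang [OSZ03, OSZ04] used the uniform law on counts of counts to obtain sequential regret $O(\sqrt n)$, with a superpolynomial algorithm. Their fast estimator has regret $O(n^{2/3})$. Both bounds are stated against i.i.d. sources. For that weaker benchmark the information-theoretic rate is $\tilde\Theta(n^{1/3})$ [ADJ+13, Tan22]. Han et al. [HNSW25] improve on Good–Turing for the expected loss of a single prediction. None of these results gives a fast conversion of the triple uniform estimator.

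For unrestricted models, Lin et al. [LJL+21] show that conditional probabilities can be NP-hard when joint scores are easy. Nandakumar et al. [NPAS24] use pseudorandom generators against fast betting strategies, and our lower bound adapts this idea. Hirahara and Nanashima [HN25] obtain fast sequence extrapolation if NP is easy on average. Our upper bounds use no complexity assumption.

**Contributions & contents.** Section 2 fixes the model. Section 3 shows that log-concave estimators can be converted with arbitrarily small regret for a known horizon (Theorem 2). The tool is an approximation scheme for sums of permanents (Theorem 3). Section 4 solves the Good–Turing problem (Theorem 4). Section 5 gives matching bounds for all symmetric estimators (Theorem 5). Proofs are collected in Section 6 and Appendix A.

The logarithmic regret bound uses a random tape that is drawn once. Our unconditional deterministic bound is only $O(\sqrt n)$. We have not optimized the running times, which are large polynomials.

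## 2 Problem Formulation

**Patterns and profiles.** The *pattern* of a string replaces each symbol by its rank of first appearance, so *abracadabra* becomes 12314151231. Let a pattern $\psi$ have length $t$ and $k$ distinct symbols, occurring $n_1,\dots,n_k$ times. It has $k+1$ one-symbol extensions $\psi i$. Its *profile* $m$ is given by $m_r=|\{i:n_i=r\}|$ for $r\ge1$. The number of patterns with this profile is
$$N(\psi)=N(m)=\frac{t!}{\prod_{r\ge1}r!^{m_r}\,m_r!}.$$
Profiles of length $n$ are the integer partitions of $n$. By [HR18] their number is
$$\mathrm{Part}(n)\sim\frac{e^{2a\sqrt n}}{4\sqrt3\,n},\qquad a:=\frac{\pi}{\sqrt6}.\tag{1}$$

**Symmetric estimators.** An offline estimator $(q_n)$ is *symmetric* if $q_n$ is a distribution on patterns of length $n$ that depends only on the profile. Thus
$$q_n(\psi)=Q_n(m)/N(m)\le 1/N(m)\tag{2}$$
for a distribution $Q_n$ on profiles. It is *fast* if the rational number $q_n(\psi)$ is computable in polynomial time.

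On an alphabet of size $d$, an estimator that is invariant under permuting positions and renaming symbols has the form $q_n(\psi)/d^{\underline k}$, where $d^{\underline k}=d(d-1)\cdots(d-k+1)$. A pattern predictor becomes a symbol predictor by dividing the probability of "new symbol" equally among the unseen symbols. If none is left, any symbol may receive it. The regret does not increase, so our upper bounds hold for every $d$.

**Regret.** A predictor gives probabilities $\tilde q(i|\psi)$ that sum to one over $i$. We write $\tilde q(\psi)$ for their product along $\psi$ and, as in [Hut14], set
$$R_n=R_n(\tilde q\|q_n):=\max_{|\psi|=n}\ln\frac{q_n(\psi)}{\tilde q(\psi)}.$$

**Fast predictors.** A predictor is *fast* if it outputs its rational probabilities in time polynomial in $|\psi|$. Unless we say otherwise, it is not told the horizon $n$.

A *randomized* predictor also reads a random tape, which is drawn once and then fixed. It must be exactly normalized for every tape. Its regret bound must hold for all lengths and all sequences simultaneously, with probability at least $0.99$ over the tape. Fixing a good tape gives polynomial-size circuits. If $\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\Omega(n)}$, the generator of [IW97] makes our randomized predictors deterministic, by taking each estimate's median over all seeds.

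**Semimeasures suffice.** Call $W\ge0$ a *semimeasure* if $W(\varnothing)\le1$ and $\sum_iW(\psi i)\le W(\psi)$ for all $\psi$.

**Lemma 1 (Approximate normalization).** *Let $W$ be a semimeasure, and let $\hat W$ be within a factor $e^{\pm\eta_t}$ of $W$ on patterns of length $t$. Put $\tilde q(i|\psi)\propto\hat W(\psi i)$, or uniform if all these values vanish. Then for $|\psi|=t-1$ and $W(\psi)>0$,*
$$\tilde q(i|\psi)\ge e^{-2\eta_t}\,W(\psi i)/W(\psi).$$
*Consequently $\tilde q(\psi)\ge e^{-2\sum_{t\le|\psi|}\eta_t}W(\psi)$ for all $\psi$.*

*Proof.* The numerator is at least $e^{-\eta_t}W(\psi i)$ and the normalizer at most $e^{\eta_t}W(\psi)$. ∎

There are at most $t!$ patterns of length $t$. If $W$ has a randomized approximation scheme, the median of $O(t\log(t+1))$ runs is therefore accurate on all patterns of all lengths at once, with probability $0.99$. So it suffices to construct a large semimeasure that can be approximated quickly.

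## 3 Conversion Method

**Log-concave envelopes.** A sequence $f\ge0$ is *log-concave* if its support is an interval and $f(j)^2\ge f(j-1)f(j+1)$. Let
$$\mathcal U_n=\Big\{(m_0,\dots,m_n)\in\mathbb N_0^{n+1}:\sum_r m_r=n\Big\}.$$
We regard $m\in\mathcal U_n$ as an urn with $n$ colors, of which $m_r$ have $r$ balls each. It holds $T=\sum_r rm_r$ balls. A profile with $k$ symbols is the urn with $m_0=n-k$, and we put $Q_n(m)=0$ if $T\ne n$.

An *envelope with factor $L$* for $q_n$ is a function $F(m)=\prod_{r=0}^nf_r(m_r)$ on $\mathcal U_n$ such that
$$\sum_mF(m)\le1,\qquad Q_n\le L\,F,$$
where $f_1,\dots,f_n$ are log-concave and $f_0\ge0$ is arbitrary. The $f_r$ are given as tables of rationals.

**Theorem 2 (Conversion of log-concave estimators).** *Let $(q_n)$ be a fast symmetric estimator.*

*(i) Given $n$, an envelope with factor $L$ and $\varepsilon\in(0,1]$, a randomized predictor achieves $R_n\le\varepsilon$ in time polynomial in $n$, $L$, $1/\varepsilon$ and the size of the tables.*

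*(ii) Suppose envelopes with $L=n^{O(1)}$ can be computed in time $n^{O(1)}$. Then for every $\varepsilon>0$ some fast randomized predictor has $R_n\le n^\varepsilon$ for all large $n$.*

**The urn experiment.** The probability that a random ordering of an urn begins with $\psi$ contains the factor $1/T^{\underline t}$, which couples the colors. Arrival times remove this coupling. Place each ball independently in one of $M$ ordered slots, uniformly at random. Let $E_\psi$ be the event that the first $t=|\psi|$ nonempty slots hold one ball each, and that their colors have pattern $\psi$. The events $E_{\psi i}$ are disjoint subsets of $E_\psi$, so $\psi\mapsto\Pr[E_\psi|m]$ is a semimeasure.

Define vectors indexed by $r=0,\dots,n$:
$$\ell_{j,\tau}(r):=r^{\underline j}\,M^{-j}\,(1-\tau/M)^{r-j}.$$
The entry is $0$ for $r<j$, and $0^0=1$. For $t\le n$, let $A^{\psi,\tau}$ have the rows $\ell_{n_1,\tau},\dots,\ell_{n_k,\tau}$ followed by $n-k$ copies of $\ell_{0,\tau}$. For any matrix $A$, let $A_m$ repeat column $r$ exactly $m_r$ times. Then for $1\le t\le n$,
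$$\Pr[E_\psi|m]=\frac1{(n-k)!}\sum_{\tau=t}^M\binom{\tau-1}{t-1}\operatorname{per}\big(A^{\psi,\tau}_m\big).\tag{3}$$

To see this, let $\tau$ be the $t$-th nonempty slot and choose the $t-1$ earlier ones. Assign distinct colors to the $k$ symbols. A color with $r$ balls fills $j$ specified slots with one ball each, and puts its other balls after slot $\tau$, with probability $\ell_{j,\tau}(r)$. The permanent counts each assignment $(n-k)!$ times.

**Averaging over urns.** It remains to sum (3) over exponentially many $m$.

**Theorem 3 (Log-concave sums of permanents).** *Let $A$ be a nonnegative rational $n\times D$ matrix, let $f_1,\dots,f_D$ be log-concave rational tables, and let $w(m)\in[1,L]$ be computable in polynomial time. With probability at least $3/4$, the sum*
$$\sum_{m_1+\dots+m_D=n}w(m)\operatorname{per}(A_m)\prod_{r=1}^Df_r(m_r)$$
*can be approximated within a factor $e^{\pm\eta}$, in time polynomial in the input size, $L$ and $1/\eta$.*

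Take $w\equiv1$. If each $f_r$ is the indicator of $\{1\}$, the sum is a permanent, approximated in [JSV04]. If $f_r\equiv1$, it is a multiple of the wealth of Cover's universal portfolio [Cov91], approximated in [KV02]. The theorem covers both cases, and its proof uses [JSV04] as a subroutine.

## 4 Examples

**Decomposable structures.** Suppose $Q_n$ is the law of independent log-concave variables $m_1,\dots,m_n$ conditioned on $T=n$, and this event has probability $p$. The unconditioned law is then an envelope with $L=1/p$. Poisson and binomial laws are log-concave, as are negative binomial laws of shape at least one. So Theorem 2 applies to the assemblies, selections and multisets of [ABT03] whenever $p\ge n^{-O(1)}$.

**Good–Turing.** The triple uniform estimator [Hut14, Eq. (11)] is, in terms of patterns,
$$q_n^{\rm GT}(\psi)=\frac1{\mathrm{Part}(n)\,N(\psi)}.$$
We use Fristedt's geometric multiplicities [Fri93]. Choose a rational $x=e^{-y}$ of $O(\log n)$ bits with $y=a/\sqrt n+O(1/n)$, and set
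$$f_0\equiv1,\qquad f_r(j)=(1-x^r)x^{rj}.\tag{4}$$
Comparison with an integral gives
$$-\sum_{r\ge1}\ln(1-e^{-ry})\le\frac{\pi^2}{6y}=\frac{a^2}{y}.\tag{5}$$
Hence every urn with $T=n$ has $F(m)\ge e^{-yn-a^2/y}=e^{-2a\sqrt n-O(1)}$. By (1), $F$ is an envelope with $L=O(n)$.

Theorem 2(i) therefore converts $q_n^{\rm GT}$ almost losslessly for a known horizon. For an unknown horizon we can do much better than Theorem 2(ii), because all distant horizons make similar predictions about short prefixes.

**Theorem 4 (Online triple uniform estimator).** *There is a fast randomized predictor $\tilde q$ with*
$$R_n(\tilde q\|q_n^{\rm GT})\le2\ln(n+2)\quad\text{for all }n\ge1.$$
*It also satisfies $R_n\le\ln n+2\ln\ln n+O(1)$.*

The first bound is the one requested in [Hut14, §7]. Naive normalization has regret at least $0.43n-O(\sqrt n)$ [Hut14, Theorem 1].

## 5 Computational Complexity of Symmetric Conversion

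We now drop log-concavity.

**Theorem 5 (The cost of symmetric conversion).**

*(i) There is a fast randomized predictor such that, for every symmetric estimator $(q_n)$ and all $n$,*
$$R_n\le\ln\mathrm{Part}(n)+2\ln(n+2).$$

*(ii) There is a fast deterministic predictor with $R_n=O(\sqrt n)$, uniformly over all symmetric estimators.*

*(iii) Assume that one-way functions secure against polynomial-size circuits exist. For every $\varepsilon>0$ there is a fast symmetric estimator $(q_n)$ for which every predictor computed by polynomial-size circuits, even one told the horizon, has*
$$R_n\ge\ln\mathrm{Part}(n)-n^\varepsilon\quad\text{for all large }n.$$

For symmetric estimators, the $o(n)$ version of Hutter's Open Problem 7 thus holds unconditionally, and so does the $\sqrt n$ version up to a constant factor. Under the assumption in (iii), the best constant is $\pi\sqrt{2/3}\approx2.565$, so the literal bound $\sqrt n$ fails.

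The predictors in (i) and (ii) never evaluate $q_n$. No single predictor can have regret below $\ln\mathrm{Part}(n)$ against all symmetric estimators, because $\sum_{|\psi|=n}1/N(\psi)=\mathrm{Part}(n)$. Part (iii) says more: in the worst case, knowing a fast algorithm for $q_n$ gains almost nothing.

Some assumption is needed in (iii). If P = NP, approximate counting [Sto83] evaluates the marginals of any fast $q_n$, and the proof of Theorem 2(ii) gives regret $n^\varepsilon$.

## 6 Proofs

### Proof of Theorem 3

We use the following published results.

1. A homogeneous polynomial with nonnegative coefficients is *Lorentzian* iff its support is M-convex and each of its quadratic partial derivatives has a Hessian with at most one positive eigenvalue. M-convex means that if $\alpha,\beta$ are in the support and $\alpha_i>\beta_i$, then for some $j$ with $\alpha_j<\beta_j$, the vector $\alpha-e_i+e_j$ is in the support. Products of nonnegative linear forms are Lorentzian [BH20, §2].
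2. Let the degree in each variable be at most $\kappa$. *Polarization* makes $\kappa$ copies of each variable and replaces $z^\alpha$ by the average of all multiaffine monomials with $\alpha_r$ copies of each $z_r$. It preserves the Lorentzian property, which is equivalent to strong log-concavity [BH20, Proposition 3.1, Theorem 2.30].
3. Let $\mu$ be a distribution on sets of size $b$ with strongly log-concave generating polynomial. The down-up walk deletes a uniform element and adds one with probability proportional to $\mu$. Started at $S$, it is within total variation $\delta$ of $\mu$ after $b\ln(1/(\delta\mu(S)))$ steps [ALOV24, Theorem 1.1].
4. The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme [JSV04].

Put $f(m)=\prod_rf_r(m_r)$ and $\omega(m)=f(m)\operatorname{per}(A_m)$, with $\omega=0$ outside $\mathbb N_0^D$. We have $\omega(m)>0$ iff the rows of $A$ can be assigned to positive entries with column counts $m$ in the box $\{f>0\}$. A flow computation finds such an $m$ or shows that the sum is zero. Assume it is positive, and that $n\ge2$.

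**A shifted Lorentzian polynomial.** The natural Lorentzian polynomial has coefficients $\omega(m)/m!$, where $m!=\prod_r m_r!$, but we want the weights $\omega(m)$. Shifting the exponents makes the factorials nearly constant. That such shifts preserve the Lorentzian property is known [HMMS22]; we check directly what we need. For an integer $K\ge0$ let
$$h(z)=\sum_m\omega(m)\frac{z^{m+K\mathbf 1}}{(m+K\mathbf 1)!}.$$
We claim that $h$ is Lorentzian. The polynomial
$$p(z)=\prod_i\sum_rA_{ir}z_r=\sum_m\operatorname{per}(A_m)\frac{z^m}{m!}$$
is Lorentzian by fact 1. The support of $h$ is a translate of the intersection of the support of $p$ with a box. Both operations preserve the exchange property.

The Hessian of a quadratic derivative of $h$ has entries $H_{ij}=\omega(\beta+e_i+e_j)$, for an integer vector $\beta$ with coordinate sum $n-2$. There are three cases.

- If some $\beta_r$ lies above the support of $f_r$, then $H=0$.
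- If some $\beta_r$ lies below the support of $f_r$, then $H$ vanishes outside row and column $r$. Its quadratic form is zero on a hyperplane, so it has at most one positive eigenvalue.
- Otherwise $f(\beta)>0$. Let $P$ be the Hessian of $\partial^\beta p$, and let $\Lambda$ be diagonal with entries $f_r(\beta_r+1)/f_r(\beta_r)$. Then $H$ equals $f(\beta)\Lambda P\Lambda$ off the diagonal. By log-concavity it is no larger on the diagonal. So $H\preceq f(\beta)\Lambda P\Lambda$, which has at most one positive eigenvalue.

This proves the claim.

**Sampling.** Let $\pi(m)\propto\omega(m)$ and take $K=\lceil n^2/\delta\rceil$. We have
$$(m+K\mathbf 1)!=K!^D\,K^n\prod_r\prod_{j=1}^{m_r}(1+j/K),$$
and the double product lies in $[1,e^\delta]$. The normalized coefficients of $h$ are therefore within a factor $e^{\pm\delta}$ of $\pi$.

Polarize $h$ with $\kappa=n+K$, and run the down-up walk from a set representing the $m$ found above. The sets have size $n+DK$. The logarithm of the inverse starting probability is polynomial in the input size and $K$. By facts 2 and 3, polynomially many steps give a sample within total variation $O(\delta)$ of $\pi$.

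Each step needs at most $D$ permanents. Approximate them by fact 4, with relative error and failure probability $\delta/(D\cdot\text{number of steps})$. A step-by-step coupling shows that this adds $O(\delta)$ to the total variation.

**Counting.** We apply the reduction of [JVV86]. By sampling, find a value $j$ with $\pi(m_1=j)\ge1/(2n+2)$ and estimate this probability to relative accuracy $O(\eta/D)$. Restrict $f_1$ to $\{j\}$, which keeps it log-concave, and continue with $m_2,\dots,m_D$. This ends at a single vector $m^*$. The sum $\sum_m\omega(m)$ equals $\omega(m^*)$ divided by the product of the $D$ conditional probabilities.

Finally, multiply by $\mathbb E_\pi w$. Since $1\le w\le L$, this mean is estimated to relative accuracy $O(\eta)$ from $O(L^2/\eta^2)$ samples. An inverse polynomial $\delta$ suffices throughout. ∎

### Proof of Theorem 2

**Known horizon.** Take $M=\lceil n^2/\varepsilon\rceil$ and define, for $|\psi|\le n$,
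$$W_n(\psi)=\frac1{1+\varepsilon}\sum_{m\in\mathcal U_n}\big(Q_n(m)+\varepsilon F(m)\big)\Pr[E_\psi|m].\tag{6}$$
This is a semimeasure. Where $F>0$, write $Q_n+\varepsilon F=\varepsilon Fw$ with $w\in[1,1+L/\varepsilon]$. Insert (3) and split the sum according to $\tau$ and $m_0$. Each of the polynomially many nonnegative terms is an instance of Theorem 3, so $W_n$ can be approximated.

Let $|\psi|=n$ and let $m$ be its profile. The $n$ balls occupy distinct slots with probability $M^{\underline n}/M^n\ge1-\varepsilon/2$, and their pattern is then uniform among the $N(m)$ possibilities. Hence
$$W_n(\psi)\ge\frac{1-\varepsilon/2}{1+\varepsilon}\,q_n(\psi).\tag{7}$$
Lemma 1 with $\eta_t=\varepsilon/n$ gives regret $O(\varepsilon)$. Rescaling $\varepsilon$ proves (i).

**Unknown horizon.** Let $W_s$ be (6) for horizon $s$ with $\varepsilon=1$, so that $W_s\ge q_s/4$ at length $s$. At time $t$ we can evaluate $W_s$ only for $s\le t^{O(1)}$. We therefore let all distant horizons share one fast deterministic predictor $P$.

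Fix an integer $b\ge2$, put $t_s=\lfloor s^{1/b}\rfloor$, and define
$$V_s(\psi)=\begin{cases}P(\psi)&|\psi|\le t_s,\\ P(\psi_{1:t_s})\,W_s(\psi)/W_s(\psi_{1:t_s})&t_s<|\psi|\le s,\\ 0&|\psi|>s,\end{cases}$$
with $0/0=0$. Each $V_s$ is a semimeasure. For $2^j\le s<2^{j+1}$ and $j\ge1$, let $\nu_s=2^{-j}/(j(j+1))$. These weights sum to one, their tails are easy to compute, and $\ln(1/\nu_s)\le\ln s+2\ln\ln s+O(1)$. Put
$$V=\sum_{s\ge2}\nu_sV_s.\tag{8}$$
On a pattern of length $t$, all $V_s$ with $s\ge t^b$ equal $P$. So $V$ can be approximated in time polynomial in $t$ and the inverse accuracy.

Let $P$ be uniform on the extensions at each step. Then $P\ge1/t!$ at length $t$, and so $V\ge\nu_nq_n/(4\,t_n!)$ at length $n$. Take $b>1/\varepsilon$ and apply Lemma 1 with $\eta_t=t^{-2}$. This proves (ii). ∎

### Proof of Theorem 4

We use (8) with the envelope (4), with $b=20$, and with a better $P$. At step $i\ge2$, let $P$ give each previously seen symbol probability $i^{-3}$, and give the remainder to a new symbol. Since $\prod_{i\ge2}(1-i^{-2})=1/2$,
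$$P(\psi)\ge\tfrac12\,t^{-3(t-k)}.\tag{9}$$

**Distant horizons are dominated by $P$.** Call an urn in $\mathcal U_s$ *regular* if $T\ge s/2$ and no color has more than $s^{3/4}$ balls. The $F$-mass of the urns with a larger color is at most $\sum_{s^{3/4}<r\le s}x^r=e^{-\Omega(s^{1/4})}$.

For $i\le s$, the $F$-mass of $\{T=i\}$ is $x^i\,\mathrm{Part}(i)\prod_{r\le s}(1-x^r)$. For $i=s$ this is at most one. By (1), the mass of $\{T=i\}$ is therefore at most
$$x^{i-s}\frac{\mathrm{Part}(i)}{\mathrm{Part}(s)}\le O(s)\exp\Big(-\frac{a(\sqrt s-\sqrt i)^2}{\sqrt s}\Big),$$
which is $e^{-\Omega(\sqrt s)}$ for $i<s/2$. Since $Q_s\le O(s)F$, irregular urns contribute at most $e^{-\Omega(s^{1/4})}$ to (6).

Now let $|\psi|=t=t_s$. Breaking ties within slots at random shows that $\Pr[E_\psi|m]$ is at most the probability that a uniform ordering of the urn begins with $\psi$. In a regular urn, each of the $t-k$ repetitions in $\psi$ has conditional probability at most $s^{3/4}/(s/2-t)\le4s^{-1/4}$. Because $t\le s^{1/20}$, for all large $s$ we obtain
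$$W_s(\psi)\le(4s^{-1/4})^{t-k}+e^{-\Omega(s^{1/4})}\le2\,t^{-3(t-k)}\le4P(\psi),$$
using (9) in the last step. With (7), this gives $V\ge\nu_nq_n^{\rm GT}/16$ at every large length $n$.

**Small lengths.** Choose a constant $s_1$ such that this bound holds, and $64/\nu_n\le(n+2)^2$, for all $n\ge s_1$. Let $\bar q_s$ be the marginals of $q_s^{\rm GT}$ on lengths up to $s$, and zero on longer patterns. Then
$$W=\frac V2+\sum_{s=1}^{s_1-1}\frac{\bar q_s}{(s+1)(s+2)}$$
is a semimeasure, and its second term is a finite table. Apply Lemma 1 with $\eta_t=1/(8s_1t^2)$, which loses a factor of at most $e^{1/(2s_1)}\le1+1/s_1$.

For $n<s_1$ the regret is at most $\ln[(n+1)(n+2)(1+1/s_1)]\le2\ln(n+2)$. For $n\ge s_1$ it is at most $\ln(64/\nu_n)$. Both claims follow. ∎

### Proof of Theorem 5(i)

By (2), $q_n\le\mathrm{Part}(n)\,q_n^{\rm GT}$. Apply Theorem 4. ∎

### Proof of Theorem 5(ii)

We replace the sum over urns by a convex program. It need not approximate the sum closely. We need only that it is superadditive in the rows, so that it yields a semimeasure. The determinant term below is inspired by Vaidya's volumetric barrier [Vai96] and its use for portfolios by Jézéquel, Ostrovskii and Gaillard [JOG22]. There, each round adds a factor to the objective. Here, existing factors split.

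**The potential.** Let $n$ be a power of 4, and put
$$M=n^2,\qquad\gamma=1800,\qquad c_0=1+\tfrac1n,\qquad c_r=\big(1+\tfrac1{\sqrt n}\big)^r\quad(1\le r\le n).$$
Call a vector $u\in\mathbb R^{n+1}$ and a matrix $\Sigma\succ0$ *admissible* if $2\sqrt{\ell^\top\Sigma\ell}\le\ell\cdot u$ for all $\ell\ge0$. By the triangle inequality it suffices to check this on the coordinate vectors. For a matrix $A$ with nonnegative rows $\ell_1,\dots,\ell_n$, define
$$\Phi(A)=\max_{(u,\Sigma)\text{ admissible}}(\det\Sigma)^{\gamma/2}\,e^{-c\cdot u}\prod_{i=1}^n\sqrt{(\ell_i\cdot u)^2-\ell_i^\top\Sigma\ell_i}.$$

**Lemma 6 (Superadditive potential).** *$\Phi$ is superadditive in each row when the other rows are fixed. It can be approximated deterministically within a factor $e^{\pm\eta}$, in time polynomial in the input size and $1/\eta$.*

The proof is in Appendix A.

**A semimeasure.** Put $Z_\tau(\psi)=n^{\underline k}\,\Phi(A^{\psi,\tau})$. The binomial theorem gives $\ell_{j,\tau}\ge\ell_{j,\tau+1}+\ell_{j+1,\tau+1}$ entrywise for $\tau<M$. Split every row in this way by Lemma 6, and keep only the terms in which at most one index $j$ increases. This gives
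$$Z_\tau(\psi)\ge Z_{\tau+1}(\psi)\quad(t\le n),\qquad Z_\tau(\psi)\ge Z_{\tau+1}(\psi)+\sum_iZ_{\tau+1}(\psi i)\quad(t<n).$$
The $n-k$ rows $\ell_{0,\tau}$ together produce the extension by a new symbol.

In analogy with (3), define $Y_n(\varnothing)=1$ and
$$Y_n(\psi)=\frac1{Z_0(\varnothing)}\sum_{\tau=t}^M\binom{\tau-1}{t-1}Z_\tau(\psi)\qquad(1\le t\le n).$$
For $t<n$, summation by parts gives
$$Z_0(\varnothing)\sum_iY_n(\psi i)\le\sum_{\tau=t+1}^M\binom{\tau-1}{t}\big(Z_{\tau-1}(\psi)-Z_\tau(\psi)\big)=Z_0(\varnothing)Y_n(\psi)-\binom MtZ_M(\psi).$$
So $Y_n$ is a semimeasure. It depends only on the profile, hence $Y_n(\psi)\le1/N(\psi)$. Monotonicity in $\tau$ also gives
$$Y_n(\psi)\ge\binom Mt\frac{Z_M(\psi)}{Z_0(\varnothing)}.\tag{10}$$

**Size of the semimeasure.** For a positive vector $\beta$, let $\Gamma(\beta)$ be the maximum of $(\det\Sigma)^{\gamma/2}e^{-\beta\cdot u}$ over admissible pairs. Rescaling the coordinates shows that $\Gamma(\beta)=\Gamma(\mathbf 1)\prod_r\beta_r^{-\gamma}$.

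All rows of $A^{\varnothing,0}$ equal $\mathbf 1$, and $(\mathbf 1\cdot u)^ne^{-\mathbf 1\cdot u}\le n!$. Therefore
$$Z_0(\varnothing)\le n!\,\Gamma(c-\mathbf 1).$$
If $(u,\Sigma)$ is admissible and $v\ge0$, then $(u+v,\Sigma)$ is admissible, and its $i$-th square root is at least $\ell_i\cdot v$. Hence
$$\Phi(A)\ge\Gamma(c)\,e^{-c\cdot v}\prod_i\ell_i\cdot v.$$
Apply this to $A^{\psi,M}$, whose rows have the form $j!M^{-j}e_j$. Take $v_r=m_r/c_r$, where $m\in\mathcal U_n$ is the profile of $\psi$. We obtain
$$Z_M(\psi)\ge\frac{n!}{m_0!}\,\Gamma(c)\,M^{-t}\prod_{r=0}^n\Big(\frac{r!\,m_r}{e\,c_r}\Big)^{m_r}.$$
For $j\ge0$ and $\theta>1$, Stirling's bound and the binomial theorem give
$$(j/e)^j\ge j!\Big/\binom{j+2}2\ge j!\,\theta^{-j}(1-1/\theta)^2.$$
Use this with $j=m_r$ and $\theta=c_r$, and insert the result in (10):
$$Y_n(\psi)\ge\frac{M^{\underline t}}{M^t}\,\frac1{N(\psi)}\prod_{r=0}^nc_r^{-2m_r}(1-1/c_r)^{\gamma+2}\ge\frac{e^{-O(\sqrt n)}}{N(\psi)}.$$
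The last step uses $M^{\underline t}/M^t\ge1/2$, the bound $\prod_rc_r^{m_r}\le e^{1+\sqrt n}$, and (5) with $y=\ln(1+1/\sqrt n)$.

**Removing the horizon.** The first pattern symbol has probability one. At steps in $(n/4,n]$, for $n=4,16,\dots$, predict by normalizing $Y_n$, computed within a factor $e^{\pm1/n}$. Let $\psi'$ and $\psi''$ be the prefixes before and after the part of this epoch observed so far. By Lemma 1, the epoch contributes a factor of at least
$$e^{-2}\,\frac{Y_n(\psi'')}{Y_n(\psi')}\ge e^{-O(\sqrt n)}\,\frac{N(\psi')}{N(\psi'')}.$$
The ratios telescope and the exponents form a geometric series. So $\tilde q(\psi)\ge e^{-O(\sqrt t)}/N(\psi)$ at every length $t$, and (2) completes the proof. ∎

### Proof of Theorem 5(iii)

We let the large parts of the profile encode a pseudorandom string and the small parts encode its seed. The offline estimator sees the seed, whereas the online predictor can be shown the large parts first.

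**The estimator.** We may assume $\varepsilon<1/2$ and $n$ large. Put $J=\lceil n^{\varepsilon/3}\rceil$ and $n'=n-J^2$. Let $\mathcal P$ be the set of partitions of $n'$ with all parts larger than $J$.

Given a partition of $n'-J-1$, merge all its parts of size at most $J$, together with $J+1$ further units, into one part. This maps into $\mathcal P$, and is at most $(n+1)^J$-to-one. By (1), the integer $b:=\lfloor\log_2|\mathcal P|\rfloor$ therefore satisfies
$$b\ln2\ge\ln\mathrm{Part}(n)-O(J^2\ln n).$$
Dynamic programming gives a polynomial-time injection $y\mapsto\lambda_y$ from $\{0,1\}^b$ into $\mathcal P$.

For $z=(z_2,\dots,z_J)\in\{0,1\}^{J-1}$, let $\kappa_z$ be the partition of $J^2$ that has one part $j$ for each $z_j=1$, with all remaining parts equal to 1. Since $b=J^{O(1)}$, [HILL99] provides a pseudorandom generator $G:\{0,1\}^{J-1}\to\{0,1\}^b$ secure against polynomial-size circuits.

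Let $Q_n$ be uniform on the $2^{J-1}$ distinct profiles $\lambda_{G(z)}\cup\kappa_z$. The resulting $q_n$ is symmetric and exactly normalized. It is fast, because we can read $z$ from the small parts and recompute the profile.

**A good predictor is a distinguisher.** Let $\psi'$ be any pattern with profile $\lambda=\lambda_{G(z)}$. Append new symbols with profile $\kappa_z$ to obtain $\psi$. Since $N(\psi)\le n^{J^2}N(\lambda)$,
$$N(\lambda)\,\tilde q(\psi')\ge N(\lambda)\,\tilde q(\psi)\ge e^{-R_n}\,2^{-J}\,n^{-J^2}.\tag{11}$$

For $y\in\{0,1\}^b$, write the parts of $\lambda_y$ as consecutive runs of distinct symbols, permute the positions by $\sigma$, and call the resulting pattern $\psi_y$. If $\sigma$ is uniform, then $\psi_y$ is uniform among the patterns with profile $\lambda_y$. So for uniform $y$ and $\sigma$,
$$\mathbb E\big[N(\lambda_y)\,\tilde q(\psi_y)\big]\le2^{-b}\sum_{|\psi'|=n'}\tilde q(\psi')=2^{-b}.$$
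Fix a $\sigma$ for which this bound holds on average over $y$.

Consider the polynomial-size circuit that accepts $y$ iff $N(\lambda_y)\tilde q(\psi_y)\ge2^{1-b}$. By Markov's inequality it accepts at most half of all strings. If $R_n\le(b-1-J)\ln2-J^2\ln n$, then by (11) it accepts every $G(z)$. The security of $G$ allows this for only finitely many $n$. Hence, for all large $n$,
$$R_n\ge\ln\mathrm{Part}(n)-O(J^2\ln n)\ge\ln\mathrm{Part}(n)-n^\varepsilon.\qquad∎$$

## 7 Open Problems

Theorem 4 relies on sampling, and the constant in Theorem 5(ii) is far from optimal. A deterministic conversion of $q^{\rm GT}$ with regret $o(\sqrt n)$ would already make the optimal constant $\pi\sqrt{2/3}$ deterministic.

**Open Problem 7 (Deterministic Good–Turing conversion).** *Without any complexity assumption, is there a fast deterministic predictor with $R_n(\tilde q\|q_n^{\rm GT})=O(\log n)$?*

A practical version would also need a much smaller running time. Finally, we do not know whether Theorem 2 extends to product envelopes whose factors are not log-concave.

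## References

[ABT03] R. Arratia, A. D. Barbour, S. Tavaré. *Logarithmic Combinatorial Structures.* EMS, 2003.

[ADJ+13] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, A. T. Suresh. Tight bounds for universal compression of large alphabets. *ISIT*, 2013.

[ALOV24] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *Ann. Math.* 199, 2024.

[BH20] P. Brändén, J. Huh. Lorentzian polynomials. *Ann. Math.* 192, 2020.

[Cov91] T. Cover. Universal portfolios. *Math. Finance* 1, 1991.

[Fri93] B. Fristedt. The structure of random partitions of large integers. *Trans. AMS* 337, 1993.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[Goo53] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika* 40, 1953.

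[HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.

[HMMS22] J. Huh, J. Matherne, K. Mészáros, A. St. Dizier. Logarithmic concavity of Schur and related polynomials. *Trans. AMS* 375, 2022.

[HN25] S. Hirahara, M. Nanashima. Complexity-theoretic universal inductive inference. ECCC TR25-092, 2025.

[HNSW25] Y. Han, J. Niles-Weed, Y. Shen, Y. Wu. Besting Good–Turing. arXiv:2509.07355, 2025.

[HR18] G. H. Hardy, S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.* 17, 1918.

[Hut14] M. Hutter. Offline to online conversion. *ALT*, 2014. arXiv:1407.3334.

[IW97] R. Impagliazzo, A. Wigderson. P = BPP if E requires exponential circuits. *STOC*, 1997.

[JOG22] R. Jézéquel, D. Ostrovskii, P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

[JSV04] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.

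[JVV86] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.* 43, 1986.

[KV02] A. Kalai, S. Vempala. Efficient algorithms for universal portfolios. *JMLR* 3, 2002.

[LJL+21] C.-C. Lin, A. Jaech, X. Li, M. Gormley, J. Eisner. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.

[NPAS24] S. Nandakumar, S. Pulari, Akhil S, S. Sarma. One-way functions and polynomial time dimension. arXiv:2411.02392, 2024.

[OSZ03] A. Orlitsky, N. Santhanam, J. Zhang. Always Good Turing: Asymptotically optimal probability estimation. *Science* 302, 2003.

[OSZ04] A. Orlitsky, N. Santhanam, J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inf. Theory* 50, 2004.

[San06] N. Santhanam. *Probability Estimation and Compression Involving Large Alphabets.* PhD thesis, UC San Diego, 2006.

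[Sto83] L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

[Tan22] J. Tang. Minimax regret on patterns using Kullback–Leibler divergence covering. *COLT*, 2022.

[Vai96] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Programming* 73, 1996.

## A Proof of Lemma 6

A zero row gives $\Phi=0$, so assume that all rows are nonzero. Write $\Sigma=S^2$ with $S\succ0$ symmetric. The admissible pairs $(u,S)$ form a convex set. The logarithm $\phi$ of the objective is concave on it, because $\ln\det S$ is concave and $\sqrt{\alpha^2-|y|^2}$ is concave on $\{\alpha\ge|y|\}$.

**Computation.** By homogeneity, scale each row to have largest entry one. At the point $u_r=2/c_r$, $S=\operatorname{diag}(1/c_r)$, we have $\phi\ge-n^{O(1)}$. Admissibility gives $\|S\|\le\|u\|_1$, so
$$\phi\le O(n)\ln(2+\|u\|_1)-\|u\|_1+\gamma\ln\lambda_{\min}(S).$$
Hence the maximum is attained in a region where $\|u\|_1\le n^{O(1)}$ and $S\succeq2^{-n^{O(1)}}I$. After enlarging the bounds if necessary, this convex region contains a known ball of radius $2^{-n^{O(1)}}$. On it, $\phi$ is $2^{n^{O(1)}}$-Lipschitz. The ellipsoid method [GLS88] finds the maximum to additive error $\eta$ in polynomial time.

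**Growth around the maximizer.** Change coordinates linearly so that the maximizer is $(u,I)$, transforming the rows, $c$ and the cone $\{\ell\ge0\}$ dually. This changes $\phi$ only by a constant. Write an admissible point as $(u+h,S^2)$, with $S=I+B$ symmetric positive definite in the new coordinates. The concavity statement above still holds in $(h,B)$. Put $\rho=\max\{|h|,\|B\|\}$. We claim that
$$\phi(h,B)\le\phi(0,0)-100\rho^2\qquad\text{if }\rho\le1/10.\tag{12}$$

First consider the midpoint $(h/2,B/2)$, whose value is at most $\phi(0,0)$. Use concavity for all terms except the determinant. Summing over the eigenvalues $\lambda$ of $B$, we get
$$\phi(0,0)-\phi(h,B)\ge\gamma\sum_\lambda\ln\frac{(1+\lambda/2)^2}{1+\lambda}\ge\gamma\ln\Big(1+\frac{\|B\|^2}{4.4}\Big).$$

Next consider the center $u'=u+h/2$ with the matrix $\Sigma'=S+hh^\top/16$. For $\ell$ in the cone, put $\alpha=\ell\cdot u$ and $\alpha'=\ell\cdot(u+h)$. Then
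$$(\ell\cdot u')^2=\alpha\alpha'+\tfrac14(\ell\cdot h)^2,\qquad\ell^\top\Sigma'\ell\le|\ell|\,|S\ell|+\tfrac1{16}(\ell\cdot h)^2.$$
Since $2|\ell|\le\alpha$ and $2|S\ell|\le\alpha'$, the pair $(u',\Sigma')$ is admissible. Moreover,
$$(\ell\cdot u')^2-\ell^\top\Sigma'\ell\ge\alpha\alpha'-|\ell|\,|S\ell|\ge\sqrt{(\alpha^2-|\ell|^2)(\alpha'^2-|S\ell|^2)}.$$
Also $\det\Sigma'=\det S\cdot(1+h^\top S^{-1}h/16)$. So the value of this pair exceeds the average of $\phi(0,0)$ and $\phi(h,B)$ by at least $\frac\gamma2\ln(1+|h|^2/17.6)$. It is also at most $\phi(0,0)$, so
$$\phi(0,0)-\phi(h,B)\ge\gamma\ln\Big(1+\frac{|h|^2}{17.6}\Big).$$
The two estimates show that the loss is at least $\gamma\rho^2/18=100\rho^2$. This proves (12).

**Splitting a row.** Let one row be $\ell=\sum_b\ell_b$, with each $\ell_b$ nonzero and in the cone. Let $\phi_b$ and $\Phi_b$ be the log-objective and the potential with $\ell$ replaced by $\ell_b$. Put
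$$p_b=\frac{\ell_b\cdot u}{\ell\cdot u},\qquad v=\frac{\ell}{\ell\cdot u},\qquad v_b=\frac{\ell_b}{\ell_b\cdot u},\qquad\delta_b=|v_b-v|.$$
Then $\sum_bp_b=1$, $\sum_bp_bv_b=v$, $|v|,|v_b|\le1/2$ and $\delta_b\le1$. We have
$$\phi_b-\phi=\ln p_b+\chi(v_b)-\chi(v),\qquad\chi(y):=\tfrac12\ln\big((1+y\cdot h)^2-|Sy|^2\big),$$
and
$$\nabla\chi(y)=\frac{(1+y\cdot h)h-S^2y}{(1+y\cdot h)^2-|Sy|^2}.$$

Let $|y|\le1/2$ and $\rho\le1/10$. At $(h,B)=(0,0)$, the numerator has norm at most $1/2$ and the denominator is at least $3/4$. Moving to $(h,B)$ changes the numerator by at most $2.1\rho$ and the denominator by at most $1.55\rho$. So $\nabla\chi(y)$ changes by at most $6\rho$. Integrating from $v$ to $v_b$ and using (12), we obtain
$$\phi_b(h,B)-\phi_b(0,0)\le6\delta_b\rho-100\rho^2\le0.09\,\delta_b^2.$$
The middle expression is negative at $\rho=1/10$. Since $\phi_b$ is concave, no admissible point with larger $\rho$ improves on $(0,0)$. The bound $0.09\,\delta_b^2$ therefore holds globally, and
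$$\frac{\Phi_b}{\Phi}\le p_b\,\frac{\sqrt{1-|v_b|^2}}{\sqrt{1-|v|^2}}\,e^{0.09\delta_b^2}\le p_b\,\frac{\sqrt{1-|v_b|^2}+\delta_b^2/2}{\sqrt{1-|v|^2}}.$$
The Hessian of $y\mapsto\sqrt{1-|y|^2}$ is at most $-I$. Hence the right-hand sides sum to at most one, and $\sum_b\Phi_b\le\Phi$. ∎

## B List of Notation

| Symbol | Meaning |
|---|---|
| $\psi$, $t$, $k$ | pattern, its length, its number of distinct symbols |
| $n$, $s$ | horizons |
| $m$, $m_r$ | profile or urn; number of symbols or colors with count $r$ |
| $N(m)$ | number of patterns with profile $m$ |
| $q_n$, $Q_n$ | offline law of the pattern and of the profile |
| $\tilde q$, $R_n$ | online predictor and its worst-case regret |
| $F$, $L$ | log-concave envelope and its factor |
| $M$, $\tau$ | number of slots, slot index |
| $A_m$ | matrix $A$ with column $r$ repeated $m_r$ times |
| $W$, $V$, $Y$ | semimeasures on patterns |
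| $\Phi$ | superadditive potential |
| $r^{\underline j}$ | falling factorial $r(r-1)\cdots(r-j+1)$ |
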